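# Proof skeletons with procedure calls: monadic simultaneous rigid reachability is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequent calculus LK($\mathcal T$) of Farooque and Lengrand [1] closes branches by calling a decision procedure. We ask whether the existential witnesses of a given proof skeleton can be chosen so that all its calls succeed. For the theory of preorders with monotone functions, we prove this undecidable with one constant, two unary function symbols and two calls. Thus simultaneous rigid reachability is undecidable over monadic signatures. We classify all finite signatures with a constant, and show that reachability is undecidable for pushdown systems with three word parameters.

**Contents**

1. Skeletons and rigid reachability
2. Pushdown conditions
3. Storing a path in two words
4. Arithmetic and counter machines
5. Undecidability
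6. Conclusion

## 1 Skeletons and rigid reachability

Proof-search in LK($\mathcal T$) has to choose its existential witnesses before it can call the procedure. The usual remedy is to put meta-variables in their place and solve for them later [2]. We study whether that last step is effective.

**Definition 1 (LK($\mathcal T$), from [1]).** Each predicate symbol is positive or negative. The connectives $\wedge^+,\vee^+,\exists$ are positive, and $\wedge^-,\vee^-,\forall$ are negative. Negation, written $A^\perp$, exchanges the polarities. Sequents are unfocused, $\Gamma\vdash\Delta$, or focused, $\Gamma\vdash[A]$.

Positive connectives are decomposed in focus and negative ones out of focus, by the usual rules. Three further rules, read upwards, connect the phases:

- *store* turns $\Gamma\vdash A,\Delta$ into $\Gamma,A^\perp\vdash\Delta$, for $A$ positive or a literal;
- *focus* turns $\Gamma,P^\perp\vdash$ into $\Gamma,P^\perp\vdash[P]$, for $P$ positive;
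- *release* turns $\Gamma\vdash[N]$ into $\Gamma\vdash N$, for $N$ negative.

Write $\mathcal T(L)$ if the procedure finds the set of literals $L$ unsatisfiable, and $\mathsf{lit}(\Gamma)$ for the literals of $\Gamma$. A leaf $\Gamma\vdash$ requires $\mathcal T(\mathsf{lit}(\Gamma))$. A leaf $\Gamma\vdash[p]$, with $p$ a positive literal, requires $p\in\Gamma$ or $\mathcal T(\mathsf{lit}(\Gamma),p^\perp)$.

**Definition 2 (Skeletons).** A *skeleton* is a finite tree built with these rules, in which each $\exists$-rule has a fresh meta-variable as witness and the requirements at the leaves are not checked. The *skeleton problem* asks whether some replacement of the meta-variables by terms makes it a proof.

**Definition 3 (Monotone functions).** The theory $\mathcal T_\le$ has one binary predicate $\le$. It says that $\le$ is a preorder and that every function symbol is monotone in each argument.

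For a finite set $R$ of pairs of terms, $s\to_R t$ means that $t$ is obtained from $s$ by replacing a subterm $l$ by $r$, with $(l,r)\in R$. Variables are treated as constants here, so rules are not instantiated. The relation $\to_R^*$ is ground reachability, which is well known to be decidable.

**Lemma 1.** Let $L$ be a finite set of literals and $R=\{(l,r): (l\le r)\in L\}$. Then $\mathcal T_\le(L)$ holds if and only if $s\to_R^*t$ for some $(s\le t)^\perp\in L$.

*Proof.* Rewriting is sound by monotonicity and transitivity. If there is no such literal, the terms preordered by $\to_R^*$ form a model of $L$. ∎

**Definition 4 (Rigid reachability, from [3]).** A *constraint* is a triple $(R,s,t)$. A ground substitution $\theta$ solves it if $s\theta\to^*_{R\theta}t\theta$. *Simultaneous rigid reachability* (SRR) asks whether finitely many constraints have a common solution. A signature is *monadic* if its function symbols have arity at most one.

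With symbols of higher arity, SRR is undecidable for symmetric rules [5], and also for a single constraint [3]. Monadic SRR is PSPACE-complete when the rules are ground [3, 4]. To our knowledge, the monadic case with variables in the rules has remained unsettled. Theorem 5 settles it.

## 2 Pushdown conditions

Read from the inside out, a monadic term is a word and its subterms are its prefixes. We therefore begin with stacks, whose top is on the left.

**Definition 5 (Conditions).** Fix an alphabet $\Sigma$ and a finite set $\mathcal X$ of *parameters*. A *condition* consists of a finite set of states, finitely many rules $p\,u\to q\,v$, and a goal $p_0\,u_0\to^*q_0\,v_0$. Here $p,q,p_0,q_0$ are states and $u,v,u_0,v_0$ are words over $\Sigma\cup\mathcal X$.

Under a valuation $\sigma:\mathcal X\to\Sigma^*$, such a rule rewrites $p\,\sigma(u)\,w$ to $q\,\sigma(v)\,w$ for every $w$. The condition holds if $q_0\,\sigma(v_0)$ is reachable from $p_0\,\sigma(u_0)$. A *system* is a finite set of conditions. A *solution* is one valuation under which they all hold.

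A word equation $u=v$ is the condition with no rules and goal $p\,u\to^*p\,v$. Membership in a regular language is also a condition: pop the word while running an automaton.

From now on $\Sigma=E\cup\{a,\sharp,\flat\}$, where $E$ is a finite set of *tags* and $\sharp,\flat$ are the *separators*. A *numeric parameter* is one that the system restricts to $a^*$. An *expression* is a sum of numeric parameters and natural numbers. For an expression $k$, we write $a^k$ for the corresponding word over $a$ and these parameters.

**Definition 6 (Cells and tests).** A *head* is a word $ea^c$ with $e\in E$ and $c\ge0$. A *cell* is a head followed by a separator.

A *test* consists of a tag $e$ and a finite disjunction of statements
$$c=k,\qquad d\mid c+k,\qquad d\nmid c+k,$$
where $k$ and $d\ge1$ are expressions. A head $e'a^c$ *passes* if $e'\ne e$ or $c$ satisfies the disjunction.

**Lemma 2 (Testing all heads).** For each test and each word $w$ over $\Sigma\cup\mathcal X$, there is a condition with the following property. Whenever the value of $w$ is a product of cells, the condition holds exactly when all its heads pass.

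*Proof.* The goal is $r\,w\to^*r$. From state $r$, pop a tag. If it is not $e$, pop the rest of the cell and return to $r$. If it is $e$, choose a disjunct and run the corresponding program, then pop a separator and return to $r$.

- For $c=k$: pop $a^k$.
- For $d\mid c+k$: push $a^k$, then pop $a^d$ any number of times.
- For $d\nmid c+k$: push $a^k$, pop $a^d$ any number of times, pop $a$, push $a$ at least twice, and pop $a^d$.

The third program can expose the separator exactly when $1\le c+k-id\le d-1$ for some $i\ge0$. Each return to $r$ consumes exactly one cell. ∎

A test destroys the head that it examines. So we cannot directly run a counter through a sequence of values and test each of them. The next section forces all those values to occur in two parameters, where Lemma 2 can reach them.

## 3 Storing a path in two words

Let $S$ be a finite symmetric set of pairs of **distinct** heads. It defines an undirected graph on heads, with an edge between $ua^j$ and $va^j$ for all $(u,v)\in S$ and $j\ge0$. Fix a head $g$, the *root*.

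**Definition 7 (Runs and certificates).** Let $x,y$ be non-empty products of cells. An *operation* pushes or pops $x$ or $y$. A *move* replaces a prefix $u$ of the stack by $v$, for some $(u,v)\in S$. A *run* is a strictly alternating sequence
$$\text{operation},\ \text{move},\ \text{operation},\ \dots,\ \text{move},\ \text{operation}$$
with at least one operation.

The pair $(x,y)$ is a *certificate* if there is a run from the empty stack to $g\sharp$ and a run from the empty stack to $g\flat$.

**Lemma 3 (Existence of certificates).** For every path $g=h_1,\dots,h_n$ there is a certificate $(x,y)$ such that all heads of $x$ and $y$ lie on the path and the first head of $x$ is $h_n$.

*Proof.* Put $h_0=g$ and define
$$w_0=\sharp,\qquad w_1=\flat,\qquad s_i=h_iw_i,\qquad w_{i+1}=w_i\,s_{i-1}.$$
Each $s_i$ is a product of cells whose heads lie on the path. Take $x=s_n$ and $y=s_{n-1}$.

Call a word $s$ *available* if for every word $t$ there is a run from $t$ to $st$. As $S$ is symmetric, there is then also a run from $st$ to $t$. The words $s_n$ and $s_{n-1}$ are available.

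Suppose that $s_{i+1}$ and $s_i$ are available, where $1\le i<n$. Then
$$t\ \xrightarrow{\text{run}}\ s_{i+1}t=h_{i+1}w_is_{i-1}t\ \xrightarrow{\text{move}}\ h_iw_is_{i-1}t=s_is_{i-1}t\ \xrightarrow{\text{run}}\ s_{i-1}t$$
is a run, so $s_{i-1}$ is available. By descending induction, $s_1=g\flat$ and $s_0=g\sharp$ are available. ∎

For the converse we must control arbitrary certificates. We use the classical fact that every surjective endomorphism of a finitely generated free group is injective [9, Chapter I].

**Lemma 4 (No return).** If $(x,y)$ is a certificate, no run leads from a stack to the same stack.

*Proof.* Let $F$ be the free group on $\Sigma$, and let $D$ be the subgroup generated by $E\cup\{a\}$. Regard stacks as elements of $F$. An operation multiplies the stack on the left by $x^{\pm1}$ or $y^{\pm1}$. A move multiplies it on the left by $vu^{-1}$, which lies in $D\setminus\{1\}$. A run therefore multiplies it by an element
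$$W=z_k\,d_{k-1}\,z_{k-1}\cdots d_1\,z_1,\qquad k\ge1,\quad z_i\in\{x^{\pm1},y^{\pm1}\},\quad d_i\in D\setminus\{1\}.$$

Let $\varphi$ be the endomorphism of $F$ that fixes $D$ pointwise and sends $\sharp$ to $x$ and $\flat$ to $y$. The two runs of the certificate show that its image contains $g\sharp$ and $g\flat$. As $g\in D$, the map $\varphi$ is surjective, hence injective.

Now $W=\varphi(W')$, where $W'$ has $\sharp,\flat$ in place of $x,y$. In $W'$, consecutive letters from $\{\sharp^{\pm1},\flat^{\pm1}\}$ are separated by non-trivial elements of $D$, so none of these letters cancels. Thus $W'\ne1$, and so $W\ne1$. ∎

**Lemma 5 (Connectedness).** Let $(x,y)$ be a certificate, and let $H$ consist of $g$ and all heads of $x$ and $y$. Then the subgraph induced on $H$ is connected.

*Proof.* Consider either run of the certificate. By Lemma 4, the stack is non-empty after every operation. By induction along the run it is a product of cells: operations add or remove whole cells, and a move changes only the head of the top cell. We can thus follow each cell from the push that creates it to the pop that removes it, or to the end of the run.

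*Each cell is changed by at most one move.* Otherwise, take two successive moves on the same cell. It is on top both times. Between these moves it is neither removed nor changed, so nothing below it changes. The stack just after the first move therefore equals the stack just before the second. The steps between them form a run, contrary to Lemma 4.

A cell is created with its head in $H$. Its head is also in $H$ when it is popped, or when it is the final cell. Hence every move follows an edge whose **two ends lie in $H$**.

Let $C$ be the component of $g$ in the subgraph induced on $H$. For a product of cells $w$, let $\nu(w)\in\mathbb Z^3$ count, respectively:

1. the cells with head in $C$ and separator $\sharp$;
2. the cells with head in $C$ and separator $\flat$;
3. the cells with head outside $C$.

The moves of the two runs preserve $\nu$, and their operations add $\pm\nu(x)$ or $\pm\nu(y)$. So $\nu(g\sharp)=(1,0,0)$ and $\nu(g\flat)=(0,1,0)$ lie in the rational span of $\nu(x)$ and $\nu(y)$.

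That span has dimension at most two, so it is the plane whose third coordinate is zero. Neither $x$ nor $y$ has a head outside $C$, and $C=H$. ∎

**Theorem 1 (Paths through tested heads).** Suppose that we are given a root $g$, finitely many tests, and a finite symmetric set $S$ of pairs $(ea^k,e'a^{k'})$, where $k,k'$ are expressions. Call a head *good* if it passes all the tests.

One can construct a system with two additional parameters $x,y$ and the following property. Fix values of the numeric parameters for which $g$ is good and the two sides of each pair of $S$ differ. Then a head $h$ is the first head of $x$ in some solution with these values if and only if a path of good heads joins $g$ to $h$.

*Proof.* Require $x$ and $y$ to be non-empty products of cells, which is a regular property. Apply Lemma 2 to $xy$ for each test. Finally, take two states $\mathsf o,\mathsf m$ and the rules
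$$\mathsf o\to\mathsf m\,x,\quad \mathsf o\,x\to\mathsf m,\quad \mathsf o\to\mathsf m\,y,\quad \mathsf o\,y\to\mathsf m,\qquad \mathsf m\,u\to\mathsf o\,v\quad\text{for }(u,v)\in S.$$
Add the two conditions that have these rules and the goals $\mathsf o\to^*\mathsf m\,g\sharp$ and $\mathsf o\to^*\mathsf m\,g\flat$.

The solutions are exactly the certificates whose heads are all good. Lemma 3 builds one from a good path, and Lemma 5 extracts a good path from one. ∎

## 4 Arithmetic and counter machines

Call $A\subseteq\mathbb N^n$ *definable* if it is the projection of the solutions of some system onto $n$ numeric parameters.

**Theorem 2.** The definable relations are exactly the recursively enumerable ones.

*Proof.* Definable relations are recursively enumerable, since one can enumerate valuations and derivations.

For the converse, we first define the relation $m=p(p+1)$ for $p\ge1$. Apply Theorem 1 with one tag $e$, the root $e$, the pairs $(e,ea^p)$ and $(ea^p,e)$, and the test
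$$c=0\ \ \vee\ \ c=m\ \ \vee\ \ (p+1)\nmid c.$$
Add conditions saying that $m>0$, that $p+1$ divides $m$, and that the first head of $x$ is $ea^m$. The last condition pops $ea^m$ and a separator from $x$, then empties the stack.

If $m=p(p+1)$, the heads with exponents $0,p,2p,\dots,m$ form a good path, so there is a solution.

Conversely, a solution gives a good path from $e$ to $ea^m$. Thus $p$ divides $m$, and the path visits every multiple of $p$ up to $m$. So $m$ is a positive multiple of $p(p+1)$. If $m>p(p+1)$, the path visits $ea^{p(p+1)}$, which fails the test. Hence $m=p(p+1)$.

Addition and constants are given by word equations. Squaring is definable, since $k=n^2$ amounts to $k+3n+2=p(p+1)$ with $p=n+1$. Multiplication follows from $(u+v)^2=u^2+v^2+2uv$. Definable relations are closed under conjunction and projection. The result follows from the theorem of Davis, Putnam, Robinson and Matiyasevich that every recursively enumerable relation is Diophantine [10]. ∎

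**Theorem 3.** Solvability is undecidable for systems with three parameters.

*Proof.* Take a deterministic two-counter machine. Given its state and which counters are zero, it either halts, or changes state while incrementing one counter or decrementing one non-zero counter. Halting from $(q_0,0,0)$ is undecidable [11].

We use one numeric parameter $p\ge2$. A tag is a state $q$ together with two zero flags. A head with such a tag and exponent $c$ *represents* the configuration $(q,u,v)$, where
$$u=c\bmod p,\qquad v=(-c)\bmod(p+1).$$
Adding $d_1=p+1$ to $c$ increments $u$ modulo $p$ and preserves $v$. Adding $d_2=p$ increments $v$ modulo $p+1$ and preserves $u$.

Call a head good if its flags correctly say whether $u=0$ and whether $v=0$, and if moreover $u\ne p-1$ and $v\ne p$. These are finitely many tests. The flags concern $p\mid c$ and $(p+1)\mid c$. The other two requirements are $p\nmid c+1$ and $(p+1)\nmid c+p$.

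For each non-halting tag $e$, and each tag $e'$ carrying the next state, put the following pair and its converse in $S$:

- $(e,\ e'a^{d_i})$ if the machine increments counter $i$;
- $(ea^{d_i},\ e')$ if it decrements counter $i$.

The root has state $q_0$, both flags indicating zero, and exponent $0$. It is good. Take the system of Theorem 1, and require that $x$ begin with a halting tag. The parameters are $p,x,y$.

Suppose that the machine halts. Choose $p$ to exceed all counter values by at least two, and represent $(q,u,v)$ with exponent $u(p+1)+vp$. The computation becomes a good path, so the system is solvable.

Conversely, consider an edge between good heads. The flags are correct, and the change of counter cannot wrap around. So one of the two represented configurations is the successor of the other. As the machine is deterministic, it halts from one of them exactly when it halts from the other. A good path from the root to a halting tag therefore shows that it halts from $(q_0,0,0)$. ∎

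## 5 Undecidability

**Lemma 6 (Normal form).** From a system over $\Sigma$ one can compute a single condition over $\Sigma\cup\{\square\}$ that holds under the same valuations into $\Sigma^*$. Its goal has the form $\mathsf i\,\square\to^*\mathsf f\,\square$, and parameters occur only in rules $p\,x\to q$ and $p\to q\,x$.

*Proof.* Make the state sets disjoint, and let the goals be $p_ju_j\to^*q_jv_j$ for $1\le j\le n$. Add fresh states $\mathsf i,\mathsf f$ and the rules
$$\mathsf i\,\square\to p_1u_1\square,\qquad q_jv_j\square\to p_{j+1}u_{j+1}\square\quad(j<n),\qquad q_nv_n\square\to\mathsf f\,\square.$$
The letter $\square$ occurs only at the bottom of the stack, so these rules check the goals in turn. Then use fresh states to split each rule into pops followed by pushes, each of a single parameter or of a maximal parameter-free word. ∎

To work with two letters $\alpha,\beta$, enumerate the letters in use as $\ell_1,\ell_2,\dots$ and put $\kappa(\ell_i)=\alpha\beta^i\alpha$. This is a prefix code, and it has the following property:

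> (∗) Every occurrence of a codeword in a product of codewords is one of the factors of that product.

**Theorem 4 (Parametric pushdown reachability).** It is undecidable whether a single condition, with three parameters and a two-letter stack alphabet, holds under some valuation.

*Proof.* Apply Lemma 6 to the systems of Theorem 3, and replace each stack letter by its code. Call the parameters $x_1,x_2,x_3$. Add fresh states $r_1,r_2,r_3$, put $r_4=\mathsf i$, and add for $j=1,2,3$ the rules
$$r_j\to r_j\,\kappa(\ell)\quad(\ell\in\Sigma),\qquad r_j\,x_j\,\kappa(\square)\to r_{j+1}\,\kappa(\square).$$
The goal is $r_1\kappa(\square)\to^*\mathsf f\,\kappa(\square)$. By (∗), state $r_j$ can be left exactly when the value of $x_j$ lies in $\kappa(\Sigma^*)$. For such values, the coded rules simulate the original ones exactly. ∎

**Theorem 5 (Monadic SRR).** Over the signature with one constant and two unary function symbols, SRR is undecidable for two constraints. It remains so when the number of variables is bounded by a suitable constant.

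*Proof.* Let the symbols be $o,\alpha,\beta$. Identify the term $f_k(\cdots f_1(o)\cdots)$ with the word $f_1\cdots f_k$. A non-ground term is then a variable followed by a word, and rewriting is prefix rewriting. Below, states are treated as letters, and every letter stands for its code under $\kappa$.

Take a system and put it in the form of Lemma 6, with states $1,\dots,m$. For each parameter $x$ and each $q\in\{0,\dots,m+1\}$, introduce a variable $X_{q,x}$. Its intended value is $q\,\sigma(x)$.

*The first constraint* is the condition itself, with each side $q\,x$ of a rule replaced by $X_{q,x}$. When the variables have their intended values, it holds exactly when $\sigma$ solves the system.

*The second constraint* will enforce the intended values. Take *control letters* $q^+,q,q^-$ of *index* $q$, for $0\le q\le m+1$. Let $G$ consist of the following ground rules, where $\ell$ ranges over $\Sigma$:
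$$q^+\to q^+\ell,\qquad q^+\to q,\qquad q\to q+1\ \ (q\le m),\qquad q\to q^-,\qquad q^-\ell\to q^-.$$
Consider, for all $q$ and $x$, the goals
$$\text{(i)}\ \ q^+\to_G^*X_{q,x},\qquad \text{(ii)}\ \ X_{q,x}\to_G^*q^-,\qquad \text{(iii)}\ \ X_{q,x}\to_G^*X_{q+1,x}\ \ (q\le m).$$
The intended values satisfy them for every $\sigma$.

Conversely, suppose that these goals hold. By (i), $X_{q,x}$ is a control letter followed by a word of $\Sigma^*$. The index never decreases under $G$, so (i) and (ii) force this letter to have index $q$.

Let $1\le q\le m$. The letter is not $q^-$, since index $q+1$ cannot be reached from it. It is not $q^+$, since that letter cannot be reached from index $q-1$. So it is $q$. Finally, $q\,w\to_G^*(q+1)\,w'$ implies $w=w'$. Hence there is a valuation $\sigma$ into $\Sigma^*$ with $X_{q,x}=q\,\sigma(x)$ for all $1\le q\le m$.

It remains to merge these goals into one constraint. List them as $s_j\to_G^*t_j$ for $1\le j\le N$, with those of kind (i) first. Take fresh letters $\square_1,\dots,\square_N$. The second constraint is
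$$\big(\,G\cup\{t_j\square_j\to s_{j+1}\square_{j+1}: j<N\},\ \ s_1\square_1,\ \ t_N\square_N\,\big).$$
A substitution that satisfies all the goals solves it.

Let $\theta$ be any ground substitution. We show by induction that every term reachable from $s_1\square_1$ has the form $r\,\square_j$, where $\theta$ satisfies the goals before the $j$-th and $s_j\theta\to_G^*r$.

In such a term, $r$ is a control letter followed by a word of $\Sigma^*$. Indeed, either $s_j$ is some $q^+$, or all goals of kind (i) already hold. A rule of $G$ acts within $r$ and preserves the claim. By (∗), a left side $(t_i\theta)\square_i$ can be a prefix of $r\,\square_j$ only if $i=j$ and $t_j\theta=r$. In that case the $j$-th goal holds, and the next term is $(s_{j+1}\theta)\square_{j+1}$. This proves the claim.

By the same use of (∗), reaching $(t_N\theta)\square_N$ implies that all $N$ goals hold. So the two constraints have a common solution exactly when the system is solvable.

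Finally, use Theorem 2 to define a recursively enumerable, non-recursive set $A\subseteq\mathbb N$ by a system with numeric parameter $z$. Add the equation $z=a^n$. The resulting two constraints are solvable exactly when $n\in A$, and their number of variables is bounded independently of $n$. ∎

**Theorem 6 (Classification).** Fix a finite signature with at least one constant.

1. If it is monadic and has at most one unary symbol, then SRR and the skeleton problem of LK($\mathcal T_\le$) are decidable.
2. Otherwise both are undecidable, already for two constraints and for cut-free skeletons with two calls.

This holds for either polarity of $\le$.

*Proof.* (2) If there are two unary symbols, the proof of Theorem 5 applies unchanged. Its induction shows that the second constraint forces all variables to be coded words, whatever other symbols exist.

If there is a symbol $f$ of arity at least two, put $d=f(o,\dots,o)$ and define
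$$\alpha(t)=f(t,o,\dots,o),\qquad\beta(t)=f(t,d,\dots,d).$$
Distinct words give distinct terms. Every subterm of such a term is a prefix of it, or is $o$ or $d$. Every left side in the second constraint contains a codeword, so it is too deep to match $o$ or $d$. The same holds in the first constraint once the second is satisfied. So the proof applies again.

Now let $(R_i,s_i,t_i)$, for $i=1,2$, be two constraints with variables $\vec X$. Put
$$N_i=(s_i\le t_i)\vee^-\bigvee\nolimits^-_{(l,r)\in R_i}(l\le r)^\perp.$$
Build a skeleton for $\vdash\exists\vec X\,(N_1\wedge^-N_2)$ as follows. Store the formula, focus on it, apply the $\exists$-rules and release. Then decompose the negative connectives, store the literals, and end each of the two branches with a call.

The $i$-th call receives $(s_i\le t_i)^\perp$ and the literals $l\le r$ for $(l,r)\in R_i$. Free variables in witnesses can be replaced by $o$. By Lemma 1, the skeleton is solvable exactly when the two constraints have a common solution.

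(1) We use the theorem of Haase, Kreutzer, Ouaknine and Worrell [8]. It concerns one-counter automata over $\mathbb N$ with zero tests, whose transitions add or subtract constants or parameters. It states that one can decide whether a given configuration reaches another for some natural values of the parameters.

Given an SRR instance, try each choice of innermost constant for each variable. What remains unknown about a variable is its height, which becomes a parameter. Constants become states, and each rule becomes a subtraction followed by an addition. Check the constraints in turn on disjoint copies of the states: load the height of the source, rewrite, subtract the height of the target in its state, and test for zero. This is an instance of [8].

Given a skeleton, we may assume that the innermost symbol of each witness is a constant or a variable of the skeleton. Try each choice. The eigenvariable conditions depend only on this choice. At each call, choose the literal of Lemma 1. At each leaf justified by $p\in\Gamma$, choose the matching literal; equality of terms is a constraint with no rules. Treating the skeleton's variables as constants, we obtain finitely many instances of the kind just decided. ∎

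For comparison, linear arithmetic gives a much more direct route to multiplication. For $K=\mathbb Z$ or $\mathbb Q$, let $\mathcal T_K$ decide linear literals over $K$, where terms are identified with affine forms with coefficients in $K$.

**Proposition 7.** The skeleton problem is undecidable for $\mathcal T_{\mathbb Z}$. For $\mathcal T_{\mathbb Q}$ it is Turing equivalent to Hilbert's tenth problem over $\mathbb Q$.

*Proof.* Write a polynomial equation as a set of linear equations and products $x_k=x_ix_j$. We may assume that every unknown occurs in some product. For each product, take a new variable $y$ and the clauses
$$v=0\Rightarrow y=0,\qquad v=1\Rightarrow y=x_i,\qquad v=x_j\Rightarrow y=x_k.$$
Let $N$ be the conjunction of these clauses and the linear equations, written with negative connectives. Take the skeleton of $\vdash\exists\vec x\,\forall v\,\exists\vec y\,N$ that instantiates each quantifier once and makes one call per conjunct.

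Replace all extraneous variables in witnesses by $0$. By the eigenvariable condition, the witnesses for $\vec x$ are then constants. The witness for $y$ has the form $\lambda v+\mu$. Its three clauses are valid exactly when $\mu=0$, $\lambda=x_i$ and $x_ix_j=x_k$. This reduces Hilbert's tenth problem over $K$ to the skeleton problem.

Conversely, over $\mathbb Q$, write each witness as an affine form in the skeleton's variables, with unknown coefficients. A finite set of rational linear literals is satisfiable over $\mathbb Q$ exactly when it is satisfiable over $\mathbb R$. By real quantifier elimination, correctness of the proof is therefore a computable quantifier-free condition on the coefficients. Order and disequality are existentially definable in the field $\mathbb Q$, using four squares and inverses. ∎

## 6 Conclusion

Deciding the calls of LK($\mathcal T$) does not suffice to decide whether a given skeleton closes. This fails even for a Horn theory whose terms are words over two letters. In particular, for $\mathcal T_\le$ over that signature, no computable function of a solvable skeleton bounds the size of its smallest witnesses.

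The link between skeletons and rigid constraints comes from work on equality [14]. Representing an unknown word by several terms with different innermost parts follows the encodings of word equations in [6, 7]. Obtaining multiplication from the least common multiple of $p$ and $p+1$ is due to J. Robinson [12]. The use of an undirected computation graph goes back to Post [13]. The words of Lemma 3 are a decorated form of the Fibonacci words. The new ingredient is the certificate of Section 3, which forces two unknown words to contain every intermediate value of a computation.

Proposition 7 multiplies unknown coefficients of linear forms, as is also done in [15]. A recent preprint [16] announces a negative answer to Hilbert's tenth problem over $\mathbb Q$; none of our proofs uses it.

Our argument depends on the strict alternation of operations and moves, which reversible rules cannot enforce. It therefore does not apply to the symmetric monadic problem studied by Gurevich and Voronkov [7].

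The following cases are not settled here:

- monadic rigid reachability with a single constraint;
- pushdown reachability with one or two word parameters;
- the skeleton problem for monotone unary functions on linear orders.
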